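# Tight Bounds for ICA with Unknown Gaussian Noise, and Implications for Cumulant Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of Independent Component Analysis (ICA) with binary sources and unknown Gaussian noise, up to a factor polynomial in the dimension. The data are $y=Ax+\eta$, where $A$ and the noise covariance $\Sigma$ have bounded norm and the singular values of $A$ are at least $\lambda$. Arora, Ge, Moitra and Sachdeva showed that $\mathrm{poly}(n,1/\lambda,1/\epsilon)$ samples suffice to recover $A$ and $\Sigma$ to error $\epsilon$. We show that the optimal polynomial is $\min\{\lambda^{-6}\epsilon^{-2},\lambda^{-4}\epsilon^{-8}\}$, by giving a lower bound and a polynomial time algorithm that meets it. The second branch needs more than the fourth order cumulant. We also find the optimal polynomial when $\Sigma$ is known, which can be smaller by a factor $\lambda^{-4/3}$, and the one for estimating $\Sigma$ alone. The lower bound for $A$ persists down to $\lambda=\exp(-c\epsilon^{-2/3})$, and the exponent $2/3$ is optimal.

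## 1 Introduction

We study how many samples are needed to undo a noisy linear transformation. Let $x$ be uniform on $\{-1,+1\}^n$, let $\eta\sim N(0,\Sigma)$ be independent of $x$, and let $A$ be an $n\times n$ matrix with columns $a_1,\dots,a_n$. Given independent copies of $y=Ax+\eta$, we want to estimate $A$ and $\Sigma$. Arora, Ge, Moitra and Sachdeva [AGMS] gave the first polynomial time algorithm. Its cost is an unoptimized polynomial in the dimension, the norms of $A$ and $\Sigma$, the inverse accuracy and the inverse of the smallest singular value of $A$. We ask how far this polynomial can be improved.

The question belongs first to the theory of *ICA*. The algorithm of [AGMS] removes the noise by passing to the fourth order cumulant, and "quasi-whitens" the data with a slice of that cumulant. Later algorithms handle wider classes of sources [BRV, GVX, VBR]. To our knowledge, none comes with a matching lower bound in the smallest singular value. The known lower bounds concern other parameters. Auddy and Yuan [AY] study the dependence on the dimension without noise. Anderson et al. [ABGRV] prove exponential lower bounds when there are many more sources than dimensions. Recently Xiao et al. [XFC+] characterized the cost of estimating a rotation of equally spaced columns in the plane. In these last two works the columns are linearly dependent, which [AGMS] excludes.

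The question can also be read as one about *Gaussian mixtures*, since $y$ is a mixture of $2^n$ Gaussians with a common covariance. For one-dimensional mixtures with a fixed number of components the optimal exponents are known [HP, HK, WY], and they change when the common variance is unknown [WY]. One might expect no such change here, because higher cumulants do not depend on $\Sigma$ at all. We show that there is a change, and we compute it.

### 1.1 Our results and techniques

Let $\mathcal C(n,\lambda)$ be the set of instances with $\|A\|\le1$, $\|\Sigma\|\le2$ and $\sigma_{\min}(A)\ge\lambda$. The upper bounds fix the scale and can be arranged by rescaling $y$. We write $|\cdot|$ for the Euclidean norm and set
$$d(A,B)=\min_{\text{permutations }\pi}\ \max_i\ \min_\pm|a_i\pm b_{\pi(i)}|.$$
Up to powers of $n$, this is equivalent to the entrywise and Frobenius errors used in [AGMS]. The error in $\Sigma$ is measured in Frobenius norm. An estimator is given $\lambda$ and $\epsilon$, and must succeed with probability $2/3$ on every instance in $\mathcal C(n,\lambda)$.

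**Theorem 1.1 (Main, Informally).** *Up to factors $n^{O(1)}$, the following numbers of samples are necessary for error $\epsilon$, and they are sufficient for polynomial time algorithms.*

| Task | Samples |
|---|---|
| Recover $A$, with $\Sigma$ unknown | $\min\{\lambda^{-6}\epsilon^{-2},\ \lambda^{-4}\epsilon^{-8}\}$ |
| Recover $A$, with $\Sigma$ known | $\min\{\lambda^{-6}\epsilon^{-2},\ \lambda^{-4}\epsilon^{-4}\}$ |
| Recover $\Sigma$ | $\min\{\lambda^{-16/3}\epsilon^{-2},\ \lambda^{-4}\epsilon^{-4}\}$ |

*The lower bounds hold in a sufficiently large constant dimension when $\lambda\ge\epsilon^{O(1)}$. The first two hold in dimension $O(\log(1/\lambda))$ whenever $\lambda\ge\exp(-c\epsilon^{-2/3})$. With no assumption on $\lambda$, the matrix $A$ can be recovered, inefficiently, from $\exp(\epsilon^{-2/3}\log^{O(1)}(n/\epsilon))$ samples.*

The formal statements are Theorems 3.2, 3.4, 4.1 and 5.1. They have two consequences for the approach of [AGMS].

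First, not knowing the noise is free when $\epsilon\le\lambda$, but it costs a factor $\min\{\epsilon^2/\lambda^2,\epsilon^{-4}\}$ otherwise. This factor reaches $\lambda^{-4/3}$ at $\epsilon=\lambda^{1/3}$.

Second, a method that relies only on the accuracy of the first five moments needs them to within $O(\lambda^3\epsilon)$ (Corollary 3.3). That accuracy corresponds to $\lambda^{-6}\epsilon^{-2}$ samples, which is optimal only for $\epsilon\le\lambda^{1/3}$. For example, at $\epsilon=\lambda^{1/10}$ it corresponds to $\lambda^{-6.2}$ samples. The optimum there is $\lambda^{-4.8}$, or $\lambda^{-4.4}$ with known noise.

Our lower bounds start from a familiar fact: equally spaced points on a circle can be rotated without changing their low order moments [DKS, KV, XFC+]. Used as columns, such points give a matrix of rank at most two. The difficulty is to make the columns linearly independent. A generic perturbation of size $\lambda$ reveals the rotation at first order in $\lambda$. We perturb with the remaining Fourier modes, and let them rotate too, so that the first order terms cancel. When $\Sigma$ is unknown we can also rescale the columns so that the *second* order terms of the fourth cumulant cancel. This changes $AA^T$, but the noise absorbs the change.

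What remains is a signal of size $\lambda^3\epsilon$ in the fourth cumulant and one of size $\lambda^2\epsilon^4$ in the sixth. We give one algorithm for each signal. Both must keep the errors on short columns from spreading to long ones.

Throughout, $c$ and $C$ are positive absolute constants and $n\ge2$.

## 2 Hiding a motion of the columns

We compare distributions through their moment generating functions. The next lemma is a form of the standard Hermite expansion bound for Gaussian mixtures (see [HP, WY]). The product $z\cdot w$ is bilinear, and $z$ has independent standard complex Gaussian coordinates, so $\mathbf E|z_i|^2=1$.

**Lemma 2.1.** *Let $w,w'$ be centered random vectors with $F(z)=\mathbf Ee^{z\cdot w}$ and $F'(z)=\mathbf Ee^{z\cdot w'}$. Suppose both functions are at most $e^{u^T\Gamma u/2}$ at real arguments $u$, where $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le1/2$. Let $P,P'$ be the laws of $w,w'$ convolved with $N(0,I)$. Then*
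$$\chi^2(P'\,\|\,P)\le2\,\mathbf E_z|F(z)-F'(z)|^2.$$

**Proof:** Let $p,p'$ be the two densities and let $\varphi$ be the standard Gaussian density. By Jensen's inequality, $p(y)/\varphi(y)=\mathbf Ee^{y\cdot w-|w|^2/2}\ge e^{-\operatorname{tr}\Gamma/2}\ge1/2$. If $\nu$ is the difference of the laws of $w$ and $w'$, then
$$\int\frac{(p-p')^2}{\varphi}=\iint e^{u\cdot v}\,d\nu(u)\,d\nu(v)=\mathbf E_z\Big|\int e^{z\cdot u}d\nu(u)\Big|^2,$$
because $\mathbf E_ze^{z\cdot u+\bar z\cdot v}=e^{u\cdot v}$. The bound on $F$ and $F'$ justifies exchanging the integrals. ∎

### 2.1 Paths along which the cumulants barely change

We consider $C^1$ paths of $k\times k$ matrices $A_\theta$, for $\theta\in[0,1]$, with columns
$$a_j=(r\,t_j,\ \ell\,v_j)\in\mathbb R^{e}\times\mathbb R^{k-e},\qquad e\in\{1,2\}.$$
Here $0<\ell\le r$ are fixed. The vectors $t_j,v_j$ and their derivatives in $\theta$ have norm at most $3$.

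**Definition 2.2.** Let $M\ge2$. The path is *balanced to order $M$* if
$$\sum_jt_j^{\otimes2m}\quad\text{and}\quad\sum_jt_j^{\otimes(2m-1)}\otimes v_j$$
are independent of $\theta$ for $2\le m\le M$. It has *type K* if $A_\theta A_\theta^T$ is also independent of $\theta$. It has *type U* if $\sum_jt_j^{\otimes2}\otimes v_j^{\otimes2}$ is also independent of $\theta$.

The letters stand for known and unknown noise. Put $\Gamma=18k\operatorname{diag}(r^2I_e,\ell^2I_{k-e})$, so that $A_\theta A_\theta^T\preceq\Gamma$. We give the path the noise covariance
$$\Sigma_\theta=I\quad\text{(type K)},\qquad\Sigma_\theta=I+\Gamma-A_\theta A_\theta^T\quad\text{(type U)}.$$
In both cases the covariance of $y$ is constant along the path. Let $P_\theta$ be the law of $y$.

**Lemma 2.3 (Hiding Lemma).** *Suppose the path is balanced to order $M$ and $kr^2+k^2\ell^2\le10^{-4}$. Then*
$$\sqrt{\chi^2(P_\theta\,\|\,P_0)}\le Ck^2\theta\Big(E+\big(600(M+1)r^2\big)^{M+1}\Big),$$
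*where $E=r^2\ell^2$ for type K and $E=r\ell^3+r^4\ell^2$ for type U.*

**Proof:** We apply Lemma 2.1 to $w=A_\theta x+N(0,\Sigma_\theta-I)$. Write $z=(\zeta,\xi)$ and $X_j=a_j\cdot z=r\,t_j\cdot\zeta+\ell\,v_j\cdot\xi$. Then
$$F_\theta(z)=e^{z^T(\Sigma_\theta-I)z/2}\prod_j\cosh X_j.$$
It suffices to bound $\partial_\theta F_\theta$ in $L^2$.

Both $|\cosh X|$ and $|\sinh X|$ are at most $e^{(\operatorname{Re}X)^2/2}$. Hence $|F_\theta|\le B:=e^{z^*\Gamma z/2}$. Since $\operatorname{tr}\Gamma\le1/100$, we have $\mathbf EB^4=\det(I-2\Gamma)^{-1}\le2$.

Let $Z$ be the largest of the $4k$ numbers $|t_j\cdot\zeta|$, $|\dot t_j\cdot\zeta|$, $|v_j\cdot\xi|$, $|\dot v_j\cdot\xi|$. Each is the modulus of a complex Gaussian of variance at most $9$. So $\mathbf EZ^{2m}\le4k\,9^mm!$, and therefore
$$\|Z^{2m}\|_{L^4}\le(4k)^{1/4}(36m)^m.\tag{1}$$
Note also that $|X_j|,|\dot X_j|\le2rZ$.

*Suppose $4rZ>1$.* The derivative of the exponent in $F_\theta$ is either $0$ or $-\sum_jX_j\dot X_j$. The product rule gives
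$$|\partial_\theta F_\theta|\le B\sum_j|\dot X_j|(1+|X_j|)\le Bk(4rZ)^{2M+2}.$$

*Suppose $4rZ\le1$.* Then $|X_j|\le1/2$, and we may expand $\log\cosh X=\sum_{m\ge1}c_mX^{2m}$. The numbers $2mc_m$ are the Taylor coefficients of $\tanh$, so $|2mc_m|\le1$. The quadratic part of $\log F_\theta$ is constant in $\theta$, and so
$$\partial_\theta F_\theta=F_\theta\sum_{m\ge2}\sum_{i=0}^{2m}c_m\binom{2m}{i}r^{2m-i}\ell^i\ \partial_\theta\sum_j(t_j\cdot\zeta)^{2m-i}(v_j\cdot\xi)^i.$$
The $(m,i)$ term of the double sum has modulus at most $k\binom{2m}ir^{2m-i}\ell^iZ^{2m}$. The terms with $i\le1$ and $m\le M$ vanish because the path is balanced. For type U the term $(2,2)$ vanishes as well.

We sum the other terms as geometric series, using $\ell\le r$ and $2rZ\le1/2$:

- The terms with $i\le1$ total at most $2k(2rZ)^{2M+2}$.
- For type K, the terms with $i\ge2$ total at most $2k(2Z)^4r^2\ell^2$.
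- For type U, the terms with $i\ge2$ total at most $k(2Z)^4r\ell^3+2k(2Z)^6r^4\ell^2$.

Thus in every case $|\partial_\theta F_\theta|\le CkB\big((Z^4+Z^6)E+(4rZ)^{2M+2}\big)$. The Cauchy–Schwarz inequality and (1) finish the proof. ∎

We use this lemma through the usual two-point argument.

**Fact 2.4.** *Suppose two instances have laws $P,P'$ and parameters more than $2\epsilon$ apart. An estimator with error $\epsilon$ then needs $N\ge2/(9\chi^2(P'\|P))$ samples.*

Indeed, the $N$-fold products must have total variation distance at least $1/3$. By Pinsker's inequality this distance is at most $\sqrt{N\chi^2/2}$.

Under the hypothesis of Lemma 2.3 we have $\|A_\theta\|\le1$ and $\|\Sigma_\theta\|\le2$. To pass from dimension $k$ to dimension $n$, we append an identity block to both matrices. This does not change $\chi^2$.

## 3 Our hard instances

**Notation:** Let $k=2q+1\ge7$ be odd, and put
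$$\alpha_j=\frac{2\pi j+\theta}k\quad(0\le j<k),\qquad h(\alpha)=\sqrt{2/k}\,(\cos\alpha,\sin\alpha,\dots,\cos q\alpha,\sin q\alpha).$$
If $f$ is a trigonometric polynomial of degree less than $k$, then $\sum_jf(\alpha_j)$ is $k$ times its constant term, whatever $\theta$ is. In particular, the matrix with columns $(k^{-1/2},h(\alpha_j))$ is orthogonal.

**The path for known noise:** Let $t_j=(\cos\alpha_j,\sin\alpha_j)$. Let $v_j$ be $(k^{-1/2},h(\alpha_j))$ with the two coordinates of frequency one deleted.

**The path for unknown noise:** Let $t_j=\sqrt{2+\cos\alpha_j}$ and $v_j=h(\alpha_j)/t_j$.

**Explanation:** On the first path all columns have one fixed length, and only their directions move. At $\ell=0$ this is the geometry of [XFC+]. On the second path the columns are nearly parallel, and mainly their lengths move. Dividing by $t_j$ makes $\sum_jt_j^2v_jv_j^T$ the identity, which removes the $\ell^2$ term from the change in the fourth cumulant.

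**Claim 3.1.** *Both paths are balanced to order $M=\lfloor(k+1)/4\rfloor$, and they have types K and U respectively. On both, $\sigma_{\min}(A_\theta)\ge\ell/3$ and $d(A_0,A_\theta)\ge r\theta/(5k)$.*

**Proof:** The required norm bounds follow from $|h(\alpha_j)|\le1$ and $|\partial_\theta h(\alpha_j)|\le1$.

On the first path, the summands in Definition 2.2 have degrees at most $2m$ and $2m-1+q$. The summands of $A_\theta A_\theta^T$ have degree at most $2q$. All these degrees are less than $k$. The rows of $A_\theta$ are orthogonal and have norm at least $\ell$. The vectors $\pm t_j$ have angles in $\theta/k+(\pi/k)\mathbb Z$, so $d(A_0,A_\theta)\ge2r\sin(\theta/2k)$.

On the second path, write $f=2+\cos\alpha$. The three summands are $f^m$, $f^{m-1}h$ and $hh^T$, again of degree less than $k$. For real $u=(\zeta,\xi)$ we have $(A_\theta^Tu)_j=\big(r\zeta f(\alpha_j)+\ell\,\xi\cdot h(\alpha_j)\big)/t_j$. Orthogonality gives
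$$3|A_\theta^Tu|^2\ge4kr^2\zeta^2+\big|\ell\xi+r\zeta\sqrt{k/2}\,e_1\big|^2\ge\tfrac72kr^2\zeta^2+\tfrac12\ell^2|\xi|^2,$$
so $\sigma_{\min}(A_\theta)\ge\ell/\sqrt6$.

Two of the numbers $t_j$ can coincide only when $\theta\in\pi\mathbb Z$. Hence one ordering sorts them throughout $[0,1]$. They are positive, and sorted order gives the best matching of two lists of reals. Therefore $d(A_0,A_\theta)\ge r\max_j|t_j(\theta)-t_j(0)|$. Some $\alpha_j$ stays in $[\pi/4,3\pi/4]$, and for that index $-\dot t_j=\sin\alpha_j/(2kt_j)\ge1/(5k)$. ∎

The distance bounds survive the appended identity block. The new columns vanish in the first $e$ coordinates, so they are at distance at least $r$ from the old ones.

**Theorem 3.2.** *Let $\mu=\max\{\lambda,\epsilon\}$, and suppose an integer $k$ satisfies*
$$16\le k\le n,\qquad(10^7k^3\mu^2)^{k/16}\le\lambda\le1/2.\tag{2}$$
*Then recovering $A$ to error $\epsilon$ on $\mathcal C(n,\lambda)$ requires at least*
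$$k^{-C}\min\{\lambda^{-6}\epsilon^{-2},\lambda^{-4}\epsilon^{-8}\}$$
*samples. If $\Sigma=I$ is known, it requires at least $k^{-C}\min\{\lambda^{-6}\epsilon^{-2},\lambda^{-4}\epsilon^{-4}\}$ samples.*

If $\lambda\ge\epsilon^K$ for a fixed integer $K\ge1$ and $\mu$ is small enough, then (2) holds with $k=16K$. If $\exp(-c\epsilon^{-2/3})\le\lambda\le c$, it holds with $k=\lceil16\ln(1/\lambda)\rceil$. In both cases we need only $n\ge k$.

**Proof:** Use the two paths with the odd size $k'\in\{k-1,k\}$, and set
$$\ell=3\lambda,\qquad r=11k'\mu,\qquad\theta=\epsilon/\mu.$$
By (2) we have $10^7k^3\mu^2<1$, so Lemma 2.3 applies. By Claim 3.1, the instances at $0$ and $\theta$ lie in $\mathcal C(n,\lambda)$ and are more than $2\epsilon$ apart. Since $k/4\le M+1\le k$,
$$\theta\big(600(M+1)r^2\big)^{M+1}\le\theta(10^7k^3\mu^2)^{k/4}\le\theta\lambda^4\le\epsilon\lambda^3.$$
For type U, Lemma 2.3 now gives
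$$\sqrt{\chi^2}\le k^{O(1)}(\epsilon\lambda^3+\epsilon\mu^3\lambda^2)\le k^{O(1)}\max\{\lambda^3\epsilon,\lambda^2\epsilon^4\}.$$
For type K it gives $\sqrt{\chi^2}\le k^{O(1)}\epsilon\mu\lambda^2=k^{O(1)}\max\{\lambda^3\epsilon,\lambda^2\epsilon^2\}$. Apply Fact 2.4. ∎

**Corollary 3.3.** *For $n\ge7$ and $\lambda,\epsilon\le c$, there are two instances in $\mathcal C(n,\lambda)$ whose mixing matrices are more than $2\epsilon$ apart, and whose moments of order at most five agree to within $C\lambda^3\epsilon$.*

**Proof:** Take the type U path with $k=7$ and with $\ell,r,\theta$ as above. The odd moments vanish and the covariances agree. The fourth cumulant is $-2\sum_ja_j^{\otimes4}$, and only its terms with at least three factors $v_j$ depend on $\theta$. These change by $O(\theta r\ell^3)=O(\lambda^3\epsilon)$. ∎

Along these paths $\Sigma$ hardly moves. To move it, we choose the $t_j$ differently.

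**Theorem 3.4.** *For every integer $K\ge1$ there are $n_K$ and $c_K>0$ with the following property. If $n\ge n_K$, $\lambda\ge\epsilon^K$ and $\lambda,\epsilon\le c_K$, then recovering $\Sigma$ to error $\epsilon$ on $\mathcal C(n,\lambda)$ requires at least $c_K\min\{\lambda^{-16/3}\epsilon^{-2},\lambda^{-4}\epsilon^{-4}\}$ samples.*

**Proof:** Let $M=2K+4$ and $k=2M$. For $s\in(1,2)^k$ with distinct entries, put $p_m=\sum_js_j^m$. The map $s\mapsto(p_1,\dots,p_k)$ has a nonsingular Jacobian, by the Vandermonde formula. So there is a smooth curve $s(\theta)$ of such vectors along which $p_2,\dots,p_k$ are constant and $\dot p_1=\beta>0$.

Apply Gram–Schmidt to the entrywise powers $s,s^2,\dots,s^k$. This gives an orthonormal basis $u_0,\dots,u_{k-1}$ that is smooth in $\theta$. For $m\le M$, the coordinates of $s^m$ in this basis are determined by the Gram matrix of $s,\dots,s^M$. The entries of that matrix are among $p_2,\dots,p_k$, so these coordinates are constant.

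Put $h_j=(u_1(j),\dots,u_{k-1}(j))$, $t_j=\sqrt{s_j}$ and $v_j=h_j/t_j$. By slowing the curve we may assume all derivatives have norm at most $3$, with $\beta$ depending only on $K$. We have
$$\sum_jt_j^{2m}=p_m,\qquad\sum_jt_j^{2m-1}v_j=\sum_js_j^{m-1}h_j,\qquad\sum_jt_j^2v_jv_j^T=I.$$
So the path is balanced to order $M$ and has type U. Also $2|A_\theta^T(\zeta,\xi)|^2\ge r^2\zeta^2|s|^2+\ell^2|\xi|^2$, which gives $\sigma_{\min}(A_\theta)\ge\ell/3$.

Now take
$$\ell=3\lambda,\qquad r=\max\{\lambda^{1/3},\sqrt{3\epsilon/\beta}\},\qquad\theta=3\epsilon/(\beta r^2).$$
The $(1,1)$ entry of $\Sigma$ moves by $r^2\beta\theta=3\epsilon$. We have $r\ell^3=O(r^4\lambda^2)$, and our choice of $M$ gives $r^{2M-2}=O_K(\lambda^2)$. Lemma 2.3 therefore yields
$$\sqrt{\chi^2}=O_K(\theta r^4\lambda^2)=O_K\big(\max\{\lambda^{8/3}\epsilon,\ \lambda^2\epsilon^2\}\big).$$
Apply Fact 2.4. ∎

## 4 Algorithms that meet the lower bounds

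**Theorem 4.1.** *For all $\lambda,\epsilon\in(0,1]$, each task in Theorem 1.1 can be solved on $\mathcal C(n,\lambda)$ with $n^{O(1)}$ times the stated number of samples. The running time is $n^{O(1)}$ times the number of samples, counting a symmetric eigendecomposition as $n^{O(1)}$ operations.*

In this section $X\lesssim Y$ means $X\le n^{C}Y$. Let $T_m=\sum_ia_i^{\otimes m}$. The fourth and sixth cumulant tensors of $y$ are $-2T_4$ and $16T_6$. Their entries are fixed polynomials in the moments of $y$, and all moments of order at most twelve are bounded. By Chebyshev's inequality, $n^{O(1)}\delta^{-2}$ samples give symmetric estimates of $\operatorname{Cov}(y)$, $T_4$ and $T_6$ with Frobenius error at most $\delta$, with probability $0.99$. We condition on this event.

We use the following contractions of $T_4$ and $T_6$:
$$H_Q=\sum_i(a_i^TQa_i)\,a_ia_i^T,\qquad H=H_I,\qquad H_{pq}=H_{e_pe_q^T},\qquad J_{pq}=\sum_i(a_i)_p(a_i)_q|a_i|^2a_ia_i^T.$$
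A hat denotes the same contraction of the estimated tensor.

Let $G$ be an $n\times n$ matrix of independent standard Gaussians. For any fixed matrices $P_1,\dots,P_n$, Gaussian anticoncentration and a union bound show that with probability $0.9$,
$$\|G\|_F\le10n,\qquad|\langle G,P_i-P_j\rangle|\ge\|P_i-P_j\|_F/(20n^2)\quad\text{for all }i,j.\tag{3}$$

### 4.1 Quasi-whitening the sixth order cumulant

After quasi-whitening with $H$, the matrices $J_{pq}$ commute, and their joint *eigenvalues* are the entries of the matrices $a_ia_i^T$. Reading points off joint eigenvalues is classical (see [BCMT]). The stability of diagonalizing a random combination is studied in [HeK]. We prove the form we need.

**Lemma 4.2.** *Let $u_1,\dots,u_n$ be orthonormal. Suppose we are given symmetric matrices with $\|\Theta_{pq}-\sum_i(P_i)_{pq}u_iu_i^T\|\le\tau$. Let $w_1,\dots,w_n$ be an orthonormal eigenbasis of $\sum G_{pq}\Theta_{pq}$, and put $(\widehat P_j)_{pq}=w_j^T\Theta_{pq}w_j$. If (3) holds, then after reordering, $\|\widehat P_j-P_j\|_F\lesssim\tau$ for all $j$.*

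**Proof:** Put $\beta_i=\langle G,P_i\rangle$. The matrix we diagonalize is within $10n^2\tau$ of $\sum_i\beta_iu_iu_i^T$. Sort both spectra. By Weyl's inequality,
$$\sum_i\langle w_j,u_i\rangle^2(\beta_i-\beta_j)^2\le(20n^2\tau)^2.$$
By Cauchy–Schwarz and (3), $\sum_i\langle w_j,u_i\rangle^2\|P_i-P_j\|_F\lesssim\tau$. Finally, $\widehat P_j$ is entrywise within $\tau$ of $\sum_i\langle w_j,u_i\rangle^2P_i$. ∎

Short columns are lost in the error of $\widehat H$, so we regularize. The point of the next lemma is that the resulting bias on column $i$ is proportional to $|a_i|^{-2}$, which cancels the size of its eigenvalues.

**Lemma 4.3.** *Let $\delta\le\lambda^2/(4n)$ and $P_i=a_ia_i^T$. The hypothesis of Lemma 4.2 holds in each of the following cases.*

1. *$\Theta_{pq}=W\widehat J_{pq}W$ and $W=(\widehat H+\lambda\sqrt\delta\,I)^{-1/2}$, with $\tau\lesssim\sqrt\delta/\lambda$.*
2. *$\Theta_{pq}=W\widehat H_{pq}W$ and $W=(\widehat{\operatorname{Cov}}(y)-\Sigma)^{-1/2}$, with $\tau\lesssim\delta/\lambda^2$.*

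**Proof:** For the first case, put $\gamma=\lambda\sqrt\delta$, $D=\operatorname{diag}(|a_i|)$ and $V=AD$. Let $R=WV$ have columns $r_i$. We have $H=VV^T$ and $\|\widehat H-H\|\le\sqrt n\,\delta\le\gamma/2$. Hence
$$I\succeq R^TR\succeq V^T(VV^T+2\gamma I)^{-1}V=I-2\gamma(V^TV+2\gamma I)^{-1}\succeq I-2\gamma\lambda^{-2}D^{-2}.$$

Order the columns by decreasing length, and put $b_i=2\gamma/(\lambda|a_i|)^2$. The leading $i\times i$ block of $I-R^TR$ is positive semidefinite with trace at most $nb_i$. Let $u_1,\dots,u_n$ be obtained from $r_1,\dots,r_n$ by Gram–Schmidt. If $nb_i\le1/2$, then the projection of $r_i$ on the earlier columns has norm at most $2nb_i$, and $1-b_i\le|r_i|\le1$. So $|r_i-u_i|\le5nb_i$. This bound is trivial if $nb_i>1/2$.

Now $WJ_{pq}W=\sum_i(P_i)_{pq}r_ir_i^T$. Replacing each $r_i$ by $u_i$ costs at most $\sum_i|a_i|^2\cdot10nb_i\lesssim\gamma/\lambda^2$. Replacing $J_{pq}$ by its estimate costs $\lesssim\delta/\gamma$. Both quantities equal $\sqrt\delta/\lambda$.

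For the second case, let $\Delta$ be the error in the covariance. Then $(WA)^T(WA)=(I+A^{-1}\Delta A^{-T})^{-1}$, so $WA$ is within $2\delta/\lambda^2$ of an orthogonal matrix. Also $WH_{pq}W=\sum_i(P_i)_{pq}(Wa_i)(Wa_i)^T$ and $\|W\|^2\le2/\lambda^2$. The bound follows. ∎

Let $\widehat a_i$ minimize $\|\widehat P_i-\widehat a_i\widehat a_i^T\|_F$. For any two vectors, $|a-b|\,|a+b|\le\sqrt2\,\|aa^T-bb^T\|_F$, and the larger factor on the left is at least $|a|$. Since $|a_i|\ge\lambda$, the two lemmas give
$$d(\widehat A,A)\lesssim\min\{\sqrt\tau,\ \tau/\lambda\},\qquad\|\widehat A\widehat A^T-AA^T\|_F\lesssim\tau.\tag{4}$$

### 4.2 Finding directions first and lengths second

For small $\epsilon$ we use generalized eigenvectors of slices of $T_4$, as in Jennrich's method [LRA]. Let $\omega_i=a_i/|a_i|$. Suppose $b$ is orthogonal to all columns except $a_i$, and $b^THb=1$. Then
$$H_Qb=(\omega_i^TQ\omega_i)Hb,\qquad|\langle\omega_i,b\rangle|=|a_i|^{-2}.$$
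So the eigenvalues give the direction of $a_i$, and one inner product then gives its length. We avoid inverting $\widehat H$ by searching for approximate eigenvectors of small norm.

Let $\Lambda$ be a sufficiently large power of $n$, and put $\rho=\Lambda\delta/\lambda^3$.

---

**Algorithm 1.** PENCIL. **Input:** $\widehat T_4,\lambda,\delta$. **Output:** $\widehat A$.

1. For all $s,s'\in\delta\mathbb Z\cap[-11n,11n]$ and all $p,q$, compute
$$\Phi_{pq}(s,s')^2=\min_{b^T\widehat Hb=1}\ |b|^2+\delta^{-2}|(\widehat H_G-s\widehat H)b|^2+\delta^{-2}|(\widehat H_{pq}-s'\widehat H)b|^2.$$
2. Put $F(s)=\max_{p,q}\min_{s'}\Phi_{pq}(s,s')$. Let $S(s)$ be the matrix whose $(p,q)$ entry is the minimizing $s'$. Let $b(s)$ be the minimizing vector for $p=q=1$.
3. Accept $s$ if $F(s)\le F_0:=\Lambda^{1/4}/(\lambda\max\{\rho,\lambda\})$.
4. Scan the accepted points in increasing order of $F$. Keep $s$ if $|b(s)^T\widehat Hb(\tilde s)|<1/2$ for every $\tilde s$ already kept.
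5. For each kept $s$, let $\widehat\omega$ be a unit vector minimizing $\|S(s)-\widehat\omega\widehat\omega^T\|_F$. Output $\widehat a=|\langle\widehat\omega,b(s)\rangle|^{-1/2}\,\widehat\omega$. Pad with zero columns.

---

Step 1 consists of $n^{O(1)}\delta^{-2}$ symmetric eigenvalue problems, since each objective is positive definite. An infeasible problem has value $\infty$.

**Lemma 4.4.** *Suppose $\rho\le1$ and (3) holds for $P_i=\omega_i\omega_i^T$. Then $d(\widehat A,A)\le\rho$. Using $\widehat T_6$ as well, we can estimate $AA^T$ with error $\lesssim\delta\lambda^{-8/3}+\delta^2\lambda^{-6}$.*

**Proof:** Until the last part of the proof, the implicit factors do not depend on $\Lambda$. For a vector $b$, write $w_j=|a_j|\langle a_j,b\rangle$. Then $b^TH\tilde b=\langle w,\tilde w\rangle$ and
$$(H_Q-sH)b=\sum_j(\omega_j^TQ\omega_j-s)\,|a_j|\,w_j\,a_j.$$
It follows that for every $j$,
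$$|\omega_j^TQ\omega_j-s|\,|a_j|\,|w_j|\le|(H_Q-sH)b|/\lambda.\tag{5}$$

Put $s_j=\omega_j^TG\omega_j$, and let $i(s)$ be the index of the $s_j$ nearest to $s$. Each column is at distance at least $\lambda$ from the span of the others. So the sine of the angle between $a_i$ and $a_j$ is at least $\lambda/\min\{|a_i|,|a_j|\}$. By (3), for $j\ne i=i(s)$,
$$|s_j-s|\ge\tfrac12|s_j-s_i|\gtrsim\lambda/\min\{|a_i|,|a_j|\}.\tag{6}$$

*Every accepted point identifies one column.* Let $s$ be accepted, with $i=i(s)$ and $F=F(s)$. The choice of $F_0$ gives $\delta F^2\le\Lambda^{-1/2}$ and $\delta F/\lambda^2\le\Lambda^{-3/4}$. Each of the $n^2$ minimizing vectors has $|b|\le F$, and its two residuals with respect to the exact matrices are $\lesssim\delta F$. Also $\big||w|^2-1\big|\lesssim\delta F^2$. By (5) and (6),
$$|w_j|\lesssim\delta F/\lambda^2\quad(j\ne i),\qquad|w_i^2-1|\lesssim\delta F^2+(\delta F/\lambda^2)^2.\tag{7}$$
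In particular $|w_i|\ge1/2$. Applying (5) with $Q=e_pe_q^T$ gives $\|S(s)-\omega_i\omega_i^T\|_F\lesssim\delta F/(\lambda|a_i|)$. So, up to sign, and with $b=b(s)$,
$$|\widehat\omega-\omega_i|\lesssim\frac{\delta F}{\lambda|a_i|},\qquad\Big||a_i|^2|\langle\widehat\omega,b\rangle|-1\Big|\lesssim\frac{\delta F^2|a_i|}\lambda+\Big(\frac{\delta F}{\lambda^2}\Big)^2.\tag{8}$$

By (7), for accepted $s$ and $\tilde s$, the number $|b(s)^T\widehat Hb(\tilde s)|$ is within $1/4$ of $1$ if $i(s)=i(\tilde s)$. Otherwise it is within $1/4$ of $0$. So Step 4 keeps exactly one point for each index that occurs, and that point has the least $F$.

*Every column with $|a_i|\ge\rho$ is identified.* Choose $b$ with $w=e_i$. Then $|b|\le1/(\lambda|a_i|)$ and $|b^T\widehat Hb-1|\le\sqrt n/\Lambda$. Take grid points $s$ and $s'$ within $\delta$ of $s_i$ and $(\omega_i)_p(\omega_i)_q$. Since $\|H\|\le1$, both residuals are $\lesssim\delta|b|$. Hence $F(s)\lesssim1/(\lambda|a_i|)$, and $s$ is accepted. Moreover $i(s)=i$, because $\delta\le\lambda^3/\Lambda$ is less than half of every gap $|s_i-s_j|$.

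*Accuracy.* Put $m_i=\max\{|a_i|,\rho\}$. We have shown that a kept point with index $i$ has $F\le\Lambda^{1/4}/(\lambda m_i)$. Both errors in (8) are then $\lesssim\Lambda^{-1/2}\rho/m_i$. So, up to sign, $|\widehat a-a_i|\le|a_i|\rho/m_i\le\rho$. The columns that are not identified have length less than $\rho$. This proves $d(\widehat A,A)\le\rho$.

*Estimating $AA^T$.* From now on $\Lambda$ is absorbed into $\lesssim$. If $|\widehat a_i|\le\lambda^{1/3}$, estimate $a_ia_i^T$ by $\widehat a_i\widehat a_i^T$. The error is at most $2\lambda^{1/3}\rho+\rho^2$.

Otherwise $m_i\ge\lambda^{1/3}/2$, and we use the matrix with entries $b^T\widehat J_{pq}b$, where $b=b(s)$. It differs from $\sum_jw_j^2a_ja_j^T$ by $\lesssim\delta F^2\lesssim\delta\lambda^{-8/3}$. By (5) and (6), $|a_j||w_j|\lesssim\delta F|a_i|/\lambda^2\lesssim\delta/\lambda^3$ for $j\ne i$. By (7), $|w_i^2-1|\,|a_i|^2\lesssim\delta\lambda^{-8/3}+\delta^2\lambda^{-6}$. Summing over $i$ finishes the proof. ∎

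**Proof of Theorem 4.1:** We estimate $\Sigma$ by subtracting the estimate of $AA^T$ from $\widehat{\operatorname{Cov}}(y)$. It suffices to take $\delta$ equal to $n^{-C}$ times the larger entry in the appropriate row below.

| Task | From (4) | From Lemma 4.4 |
|---|---|---|
| $A$, with $\Sigma$ unknown | $\lambda^2\epsilon^4$ | $\lambda^3\epsilon$ |
| $A$, with $\Sigma$ known | $\lambda^2\epsilon^2$ | $\lambda^3\epsilon$ |
| $\Sigma$ | $\lambda^2\epsilon^2$ | $\lambda^{8/3}\epsilon$ |

The last entry is used only when $\epsilon\le\lambda^{2/3}$, and then $\delta^2\lambda^{-6}\le\delta\lambda^{-8/3}$. ∎

## 5 Recovery with no bound on the smallest singular value

Theorem 3.2 stops at $\lambda=\exp(-c\epsilon^{-2/3})$. We now show that it must stop near there.

**Theorem 5.1.** *Let $\epsilon\le c$ and $L=\ln(n/\epsilon)$. On $\mathcal C(n,0)$, the matrix $A$ can be recovered to error $\epsilon$ from $\exp(O(\epsilon^{-2/3}L^8))$ samples. If $n\ge\epsilon^{-2/3}$, then $\exp(\Omega(\epsilon^{-2/3}))$ samples are necessary.*

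The exponent balances two costs. Only $O(R^{-2})$ columns have a projection of order $R$ on any one direction, so columns longer than $R$ can be isolated by polynomials of about that degree. The remaining columns are resolved by polynomials of degree about $R/\epsilon$. We take $R=\epsilon^{1/3}$.

**Lemma 5.2.** *Let $D=\epsilon^{-2/3}L^7$ and $\|A\|,\|B\|\le1$. If $\|T_m(A)-T_m(B)\|_F\le e^{-2D}$ for every even $m$ with $4\le m\le D$, then $d(A,B)\le2\epsilon$.*

**Proof:** Let $\nu_A$ be the counting measure of the $2n$ points $\pm a_i$, with multiplicity, and define $\nu_B$ in the same way. Let $X$ be the union of their supports and let $\nu=\nu_A-\nu_B$. Call a polynomial *tame* if it has no quadratic terms, its degree is at most $D$, and the absolute values of its coefficients sum to at most $e^D$. For tame $p$ we have $|\int p\,d\nu|\le2e^{-D}$.

Put $K=\lceil\epsilon^{-2/3}L^3\rceil$. Join two points of $X$ if they are within $\epsilon/(4n)$, and call the connected components *clusters*. Each has diameter at most $\epsilon$. A cluster is *long* if it contains a point of norm at least $R$, and *short* otherwise.

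*Isolating a long cluster.* Let $Y$ be a cluster containing a point $x_0$ with $|x_0|\ge R$. Add a Gaussian vector with covariance $R^2I/(10^4n)$ to $x_0/|x_0|$. With positive probability the result $u$ has two properties. It is within $R/10$ of $x_0/|x_0|$. Also, $|\langle u,x-x'\rangle|\ge\kappa$ for all $x,x'$ in different clusters, where $\kappa=(\epsilon/n)^{C}\le R/10$.

On $Y$ we have $\langle u,x\rangle\ge0.8R$. Since $\sum_{x\in X}\langle u,x\rangle^2\le5$, the distinct values $t_1,\dots,t_m$ of $\langle u,x\rangle$ with modulus above $R/4$ number $m\le80/R^2$. Let $f(t)=\prod_j(t-t_j)$. Let $\Omega\subset\mathbb C$ be the union of the discs of radius $\kappa/2$ about the values that come from $Y$. For an integer $J\ge4$, define the polynomial
$$g(t)=\frac1{2\pi i}\oint_{\partial\Omega}\Big(\frac R{2z}\Big)^J\frac{f(z)-f(t)}{(z-t)f(z)}\,dz.$$
By Cauchy's formula, $g(t_j)=(R/2t_j)^J$ if $t_j$ comes from $Y$, and $g(t_j)=0$ otherwise. On the contour, $|z|\ge R/2$ and $|f(z)|\ge(\kappa/2)^m$. So $g$ has degree less than $m$ and coefficients of size $e^{O(mL)}$, uniformly in $J$.

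Put $I_Y(x)=(2\langle u,x\rangle/R)^Jg(\langle u,x\rangle)$. On $X$, it equals the indicator of $Y$ wherever $|\langle u,x\rangle|>R/4$. Elsewhere on $X$ its modulus is at most $2^{-J}e^{O(mL)}$. For a suitable $J=O(KL^2)$, the polynomial $I_Y$ is therefore within $e^{-KL^2}$ of that indicator on $X$. Its degree and the logarithm of its coefficient sum are $O(KL^3)=O(D/L)$, so it is tame. Since $\nu(Y)$ is an integer, we conclude that
$$\nu_A(Y)=\nu_B(Y)\quad\text{for every long cluster }Y.\tag{9}$$

*Low frequencies of the short clusters.* Let $\nu'$ be the restriction of $\nu$ to the short clusters. It is symmetric, and by (9) it has total mass zero. The Johnson–Lindenstrauss lemma [JL] gives a linear map $\Pi$ into dimension $O(\log n)$, of norm $O(\sqrt n)$, with
$$|x-x'|\le|\Pi x-\Pi x'|\le2|x-x'|\quad\text{on }X\cup\{0\}.$$

Fix $\xi$ with $|\xi|\le K/(20R)$, and write $t=\langle\xi,\Pi x\rangle$. Let $p(x)$ consist of the terms of degree less than $K$ in the Taylor series of $\cos t-1+t^2/2$. On the short clusters $|t|\le K/10$, so the remainder is at most $(e/10)^K$. On all of $X$ we have $|p|\le e^{O(KL)}$. The polynomial $p\cdot(1-\sum_{Y\text{ long}}I_Y)$ is tame, and its $\nu$-integral is within $16n^2e^{O(KL)-KL^2}$ of $\int p\,d\nu'$. Hence
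$$\Big|\int\Big(e^{i\langle\xi,\Pi x\rangle}+\tfrac12\langle\xi,\Pi x\rangle^2\Big)d\nu'\Big|\le e^{-K}\qquad\text{for }|\xi|\le K/(20R).\tag{10}$$

*Counting points in the short clusters.* Let $S$ be a set of points of norm at least $\epsilon$ in the short clusters. Let $\psi$ be the indicator of the $(\epsilon/2)$-neighborhood of $\Pi S$, convolved with $N(0,\sigma^2I)$ for $\sigma=\epsilon/L$. Then $0\le\psi\le1$. Gaussian tail bounds show that each of the following is at most $e^{-\Omega(L^2)}$:

- $1-\psi$ on $\Pi S$;
- $\psi$ at distance at least $\epsilon$ from $\Pi S$;
- $\|\nabla^2\psi(0)\|$.

The Fourier transform satisfies $|\widehat\psi(\xi)|\le4ne^{-\sigma^2|\xi|^2/2}$. Integrate the expression in (10) against $\widehat\psi$, using the trivial bound $4n(1+|\xi|^2)$ at the higher frequencies. Since $\sigma K/(20R)\ge L^2/20$, Fourier inversion gives
$$\Big|\int\Big(\psi(\Pi x)-\tfrac12(\Pi x)^T\nabla^2\psi(0)\,\Pi x\Big)d\nu'\Big|\le e^{O(L^2)}\big(e^{-K}+e^{-\Omega(L^4)}\big).$$
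Thus $|\int\psi(\Pi x)\,d\nu'|\le e^{-\Omega(L^2)}$. By integrality, $\nu_A(S)$ is at most the $\nu_B$-mass of the points in short clusters that lie within $\epsilon$ of $S$.

*Matching.* Join $a_i$ to $b_j$ when $\min_\pm|a_i\pm b_j|\le\epsilon$. The last inequality and (9), applied to symmetric sets, give Hall's condition for the columns of $A$ of length at least $\epsilon$. So some matching covers those columns, and the same holds for $B$.

In a bipartite graph, if a set of left vertices and a set of right vertices can each be covered by a matching, then one matching covers both [MD]. The columns that this matching leaves uncovered are shorter than $\epsilon$, and we pair them arbitrarily. ∎

**Proof of Theorem 5.1:** For even $m$, the $m$th cumulant of a uniform sign is a nonzero integer (a tangent number, up to sign). For even $m\ge4$, the $m$th cumulant tensor of $y$ is that integer times $T_m$. Each entry is a sum of at most $m^m$ products of moments, with coefficients at most $m!$. Moments of order $j$ are at most $(Cj)^{j/2}$. So $(nD)^{O(D)}$ samples estimate all the tensors in Lemma 5.2 to within $e^{-2D}/2$. Output any $B$ with $\|B\|\le1$ that fits the estimates to this accuracy. Running this procedure with $\epsilon/2$ in place of $\epsilon$ proves the upper bound.

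The lower bound is Theorem 3.2 with $\lambda=\exp(-c\epsilon^{-2/3})$. ∎

### Conclusions

When $A$ and the noise are bounded on a common scale, the dependence of the theorem of [AGMS] on $\lambda$ and $\epsilon$ can be improved to $\min\{\lambda^{-6}\epsilon^{-2},\lambda^{-4}\epsilon^{-8}\}$. It can be improved no further until $\lambda$ is exponentially small. We have not determined the power of $n$, which may differ between efficient and inefficient estimators. We also leave open the optimal rate when the noise is promised to be much smaller than $\|A\|$.
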